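# Optimal Convergence Exponents for Linear Pseudo-Labelling in Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurate kernel regression can be made by refitting on pseudo-labels and mixing the fits, when the covariate distribution on the unit cube is arbitrary. The procedures considered are linear in the labels. They are composed of Gaussian kernel sums, ridged normalisations by kernel density estimates, and linear mixtures, with parameters fixed in advance and weights at most quasi-polynomial in the number $n$ of labels. Suppose that the dimension is $d\ge3$, the regression function has Hölder smoothness $\beta>1$, and the errors are Gaussian. For procedures with $t$ sequential steps, where $t$ is at least a fixed positive power of $n$, we prove that the best worst-case mean squared error is
$$n^{-2\beta/(2\beta+d)}+(nt^{d-1})^{-2/(d+1)},$$
up to a factor $n^{o(1)}$, whatever the size of the unlabelled dataset. Thus an arbitrarily small power of $n$ steps reaches the minimax exponent if and only if $\beta\le d/(d-1)$. The rate is attained by a new multiscale hybrid estimator. The lower bound persists when the data are used to select from a very large list of stable procedures. Both bounds extend to covariates of lower intrinsic dimension.

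**Keywords:** bias reduction; iteration complexity; kernel regression; linear mixing; pseudo-labelling; semi-supervised learning.

## 1 Introduction

Semi-supervised learning seeks to extract predictive value from covariates whose responses were never recorded; van Engelen and Hoos (2020) survey the subject. One of its simplest devices is pseudo-labelling (Lee, 2013), in which a model is refitted to its own predictions. Since no new response is observed, it is natural to ask how much this device can achieve.

Our starting point is the work of Wang and Lee (n.d.). They refit a Nadaraya–Watson (NW) estimator to its own pseudo-labels and mix the two fits so that the leading biases cancel. The mean squared error falls from order $n^{-4/(d+4)}$ to order $n^{-8/(d+8)}$, and stops improving once the unlabelled sample size reaches $n^{(d+6)/(d+8)}$. The cancellation relies on Taylor expansions of the covariate density. This leaves open how far the idea can go with more refits, more bandwidths and more unlabelled data, but without assumptions on the covariates.

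Repeated refitting is known in statistics as twicing or $L_2$ boosting (Tukey, 1977; Bühlmann and Yu, 2003). Park et al. (2009) show that, in one dimension, a fixed number of NW refits is minimax optimal for smoothness $\beta$ at interior points, provided that the density is positive and has smoothness $\beta-1$. The graph-based theory of Green et al. (2021) also needs a regular density. Hamm and Steinwart (2021) dispense with densities, but their estimator solves a kernel linear system exactly. For iterative methods with a Sobolev kernel and $\beta>d/2$, the standard guarantees use of order $n^{2\beta/(2\beta+d)}$ gradient steps (Raskutti et al., 2014), or $n^{\beta/(2\beta+d)}$ accelerated steps (Pagliana and Rosasco, 2019).

Another line of work refits residuals with decreasing bandwidths (Wendland, 2010; Rabin and Coifman, 2012). For local averaging, Leeb (2019) proves stability and convergence at the sample points, and Sharon et al. (2022) observe faster convergence numerically. None of these works determines what the best combination of smoothers can achieve in a given number of steps.

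We answer this question for linear schemes built from Gaussian kernel sums, ridged density normalisations and mixtures, with parameters fixed in advance and weights at most $n^{\log n}$. Let $d\ge3$ and $\beta>1$, let the errors be Gaussian, and let the covariates lie in a set of box-counting dimension at most $\gamma\le d$, in the sense of (A3) below. Put $\gamma_*=\min(\gamma,d-1)$. If the depth satisfies $t\ge n^\tau$ for some fixed $\tau>0$, the optimal worst-case mean squared error is
$$\mathcal E(n,t)=n^{-2\beta/(2\beta+\gamma)}+(nt^{\gamma_*})^{-2/(2+\gamma_*)},\tag{1}$$
up to a factor $n^{o(1)}$. The unlabelled sample size does not appear. For unrestricted covariates and $\beta>d/(d-1)$, the depth needed for the minimax exponent is
$$n^{\{\beta-d/(d-1)\}/(2\beta+d)+o(1)}.$$
This is polynomially smaller than the iteration counts quoted above, and no scheme in our class improves the exponent.

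The number $d-1$ has the same origin in both bounds. If covariates lie close to a hyperplane, their pairwise distances depend only quadratically on their displacements from it, so a shallow scheme cannot exploit those displacements. Conversely, once a smooth error function is small on the data, the data lie near its zero set. Wherever its gradient is still large, that set is a hypersurface.

Several tools are borrowed. Polynomial approximation is a standard route to iteration lower bounds (Nemirovsky, 1992; Arjevani and Shamir, 2016). We also use the exponential tilting of Combes and Thomas (1973), the symmetric normalisation of Zhou et al. (2004), and Chebyshev acceleration. Our counting of cubes near a zero set is in the spirit of Yomdin (1984), and our refinement by mass follows Birman and Solomyak (1967). Section 2 defines the schemes and proves both bounds, and Section 3 discusses their scope.

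## 2 Methodology

We first describe the class of procedures, then bound its risk from below, and finally construct an estimator attaining the bound. Three technical proofs are given in the Appendix.

Write $\ell=\log n$. Cubes are half-open and parallel to the axes, and $aQ$ is the cube concentric with $Q$ whose side is $a$ times as long. Let $\mu$ be the empirical distribution of the labelled covariates. For $v\in\mathbb R^n$ put $\|v\|^2=n^{-1}\sum_iv_i^2$. For a function $f$, $\|f\|$ is the norm of its values at the labelled covariates. All statements concern sufficiently large $n$.

### 2.1 Pseudo-labelling schemes

We observe covariates $x_1,\dots,x_{n+k}$ and responses $y_i=m(x_i)+\epsilon_i$ for $i\le n$. Fix $\sigma>0$, $\beta>1$, $0<\gamma\le d$ and $A\ge1$, and assume the following.

**(A1)** The covariates are independent with distribution $P$. The errors are independent $N(0,\sigma^2)$ variables, independent of the covariates.

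**(A2)** The function $m:\mathbb R^d\to\mathbb R$ and its partial derivatives of order less than $\beta$ are bounded by 1. Those of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant 1.

**(A3)** $P$ is concentrated on a set $\Omega\subset[0,1)^d$ which, for every integer $i\ge0$, can be covered by $A2^{i\gamma}$ cubes of side $2^{-i}$.

When $\gamma=d$, every distribution on $[0,1)^d$ satisfies (A3).

Let $x_0$ be the point at which a prediction is wanted. A scheme operates on vectors indexed by $0,\dots,n+k$, starting from the vector of labels padded with zeros. Let $K(x)=e^{-|x|^2}$ and $\Lambda=n^{\log n}$. For $g>0$ and nonempty $Z\subset\{1,\dots,n+k\}$, define
$$(K_g^Zv)_i=\frac1{|Z|}\sum_{l\in Z}K\Big(\frac{x_i-x_l}g\Big)v_l,\qquad D_g^Z=K_g^Z\mathbf 1.$$
Three kinds of step are allowed.

- **Smoothing:** $v\mapsto K_g^Zv$.
- **Normalising:** $v\mapsto(D_g^Z+\lambda)^\theta v$ coordinatewise, where $|\theta|\le1$ and $\Lambda^{-1}\le\lambda\le\Lambda$.
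- **Mixing:** $(v^1,\dots,v^r)\mapsto\sum_lc_lv^l$, where $\sum_l|c_l|\le\Lambda$.

A *scheme* is a finite acyclic network of such steps. Its *depth* is the length of its longest chain, and its width is unrestricted. The parameters may vary between steps and may depend on $n$, $k$, the depth and the constants in (A1)–(A3). They may not depend on $P$, $m$, $x_0$ or the data. Coordinate 0 of the final vector is the output $\hat m(x_0)$, and $[\hat m]$ denotes its truncation to $[-1,1]$.

With Gaussian kernel and a ridge in each denominator, the NW estimator has depth 2 and the hybrid estimator of Wang and Lee has depth 5. Boosting, Laplacian pyramids, label spreading and kernel gradient descent with prescribed step sizes are further examples. Define
$$\mathcal R(n,k,t)=\inf\ \sup_{P,m}\ \mathbf E\int([\hat m]-m)^2\,dP,$$
where the infimum is over schemes of depth at most $t$ and the supremum is subject to (A2) and (A3).

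We shall use three known results.

**Lemma 1** *(M. Riesz's interpolation formula; Zygmund, 1959, Chapter X).* For each $q\ge1$ there are real numbers $\theta_l,c_l$, $l=1,\dots,2q$, with $\sum_l|c_l|=q$, such that $f'(\theta)=\sum_lc_lf(\theta+\theta_l)$ for every trigonometric polynomial $f$ of degree at most $q$.

**Lemma 2** *(Sachdeva and Vishnoi, 2014, Chapter 3).* For integers $i,q\ge1$, the monomial $x^i$ is within $2e^{-q^2/(2i)}$, on $[-1,1]$, of a combination of Chebyshev polynomials of degree at most $q$ whose coefficients are nonnegative and sum to at most 1.

**Lemma 3** *(Relative deviations; Boucheron et al., 2005, Section 5.1).* For a class of sets of finite VC dimension there is a constant $C$, depending only on that dimension, such that with probability at least $1-1/n$ every set $E$ in the class satisfies $P(E)\le2\mu(E)+C\ell/n$.

### 2.2 Lower bound

In this subsection each step may use, in place of $K$, any probability mixture of the kernels $K(\cdot/w)$, $w>0$. This covers the Student, Laplace and Matérn kernels. Constants depend only on $d$ and the constants in (A1)–(A3).

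**Lemma 4** Let $a_0,\dots,a_{n+k}$ be uniform on $\{1,\dots,N\}$, let $\omega_1,\dots,\omega_N$ be uniform signs, and let $\epsilon_i\sim N(0,\sigma^2)$, all independent. Suppose that $0<v\le(\sigma/2)\sqrt{N/n}$. Any function $\hat v$ of the indices and of $(v\omega_{a_i}+\epsilon_i)_{1\le i\le n}$ satisfies $\mathbf P(|\hat v-v\omega_{a_0}|\ge v)\ge1/4$.

**Proof** Let $n_0$ count the indices $1\le i\le n$ with $a_i=a_0$. Given the indices, every test of $\omega_{a_0}$ errs with probability at least
$$\mathbf P\{N(0,1)>v\sqrt{n_0}/\sigma\}\ge\frac12-\frac{v\sqrt{n_0}}{\sigma\sqrt{2\pi}}.$$
Now use $\mathbf E\sqrt{n_0}\le\sqrt{n/N}$. ■

**Theorem 5** Assume (A1)–(A3) and $d\ge2$. There is $c>0$ such that, for all $k\ge0$ and $t\ge1$,
$$\mathcal R(n,k,t)\ge c\big\{n^{-2\beta/(2\beta+\gamma)}+\ell^{-6}(nt^{\gamma_*})^{-2/(2+\gamma_*)}\big\}.\tag{2}$$

**Proof** *Step 1: point sets and the first term.* Let $e\ge1$ be an integer, $0<\gamma'\le e$ and $h=2^{-I}$. Take the points of $[0,1)^e$ whose coordinates have nonzero binary digits only at positions $i\le I$ with $\lfloor i\gamma'/e\rfloor>\lfloor(i-1)\gamma'/e\rfloor$. There are $N\asymp h^{-\gamma'}$ such points. They are $h$-separated and meet at most $2^{i\gamma'}$ dyadic cubes of side $2^{-i}$, for every $i$.

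Take first $e=d$, $\gamma'=\gamma$ and $h\asymp n^{-1/(2\beta+\gamma)}$, with $P$ uniform on these points. Disjoint smooth bumps give functions satisfying (A2) with arbitrary values $\pm ch^\beta$ at the points. Lemma 4 yields the first term of (2), for every estimator.

Put $t_1=t\ell^3$. It remains to prove a lower bound of order $(nt_1^{\gamma_*})^{-2/(2+\gamma_*)}$. We may assume $t_1^2\le n$, since otherwise this quantity is below $1/n$.

*Step 2: nearly flat designs.* Let $z_1,\dots,z_N$ be the points obtained with $e=d-1$ and $\gamma'=\gamma_*$. For signs $\omega_a$ and real $|\zeta|\le1/4$, let $P_{\zeta,\omega}$ be uniform on the atoms
$$(z_a,\ \tfrac12+\zeta h\omega_a),\qquad a=1,\dots,N.$$
These distributions satisfy (A3). Choose $m$ satisfying (A2) and equal on the unit cube to $c_1(x^{(d)}-\frac12)$, where $x^{(d)}$ is the last coordinate and $0<c_1\le1$.

Draw signs, indices and errors as in Lemma 4, and let $x_i$ be atom $a_i$. This couples the experiments for all $\zeta$. A given scheme outputs $W_\zeta y$ for a row vector $W_\zeta$, with error
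$$\Delta(\zeta)=W_\zeta\,(c_1\zeta h\omega_{a_i}+\epsilon_i)_{1\le i\le n}-c_1\zeta h\omega_{a_0}.$$
Pairwise distances depend on $\zeta$ only through $\zeta^2$. Hence $W_\zeta$ is even in $\zeta$, and $W_0$ does not depend on the signs.

*Step 3: complex values of $\zeta$.* Let $\zeta_1=1/(16\ell)$ and let $\zeta$ be complex with $|\zeta|\le2\zeta_1$. Each Gaussian kernel entry has the form $K_\zeta=\exp\{-w(1+\delta\zeta^2)\}$, with $w\ge0$ and $0\le\delta\le4$.

If $w\le4\ell^2$, then $|K_\zeta/K_0-1|\le e^{1/4}-1<1/2$. Otherwise both $|K_\zeta|$ and $K_0$ are at most $e^{-3\ell^2}$. In either case,
$$|K_\zeta-K_0|\le(K_0+\Lambda^{-1})/2.$$
This inequality is preserved by probability mixtures of kernels.

Every coordinate of $D_g^Z+\lambda$ therefore stays in the right half-plane, with modulus between $1/(2\Lambda)$ and $3\Lambda$. Each step is holomorphic in $\zeta$ and increases the maximum norm by a factor at most $3\Lambda$. Consequently $W_\zeta$ is holomorphic for $|\zeta|<2\zeta_1$, and the moduli of its entries sum to at most $(3\Lambda)^t$.

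Take $q=\lceil Ct\ell^2\rceil$ with $C$ large. On the event $\max_i|\epsilon_i|\le n$, Cauchy's estimates show that $\Delta$ is within $n^{-2}$ of its Taylor polynomial of degree $q$ for $|\zeta|\le\zeta_1$. Substituting $\zeta=\zeta_1\sin\theta$ in that polynomial and applying Lemma 1 gives
$$\zeta_1|\Delta'(0)|\le\sum_{l=1}^{2q}|c_l|\,|\Delta(\zeta_1\sin\theta_l)|+qn^{-2}.\tag{3}$$

*Step 4: reduction to Lemma 4.* Let $\eta^2$ be $n^{-4}$ plus the largest risk of the scheme over the designs $P_{\zeta,\omega}$. Since $|m|\le1/2$ on the cube,
$$\mathbf E\min\{\Delta(\zeta)^2,1/4\}\le\eta^2\qquad(-\zeta_1\le\zeta\le\zeta_1).$$
Suppose that $q\eta^2\le1/800$. By Markov's inequality, each of the following events fails with probability at most $0.01$:

- $|\Delta(\zeta_1\sin\theta_l)|\le1/2$ for all $l$;
- $\sum_l|c_l|\min\{|\Delta(\zeta_1\sin\theta_l)|,1/2\}\le100q\eta$;
- $|\Delta(0)|\le10\eta$.

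By (3), with probability at least $0.9$ we have both $|\Delta(0)|\le10\eta$ and $|\Delta'(0)|\le Ct_1\eta$. Put $v=(\sigma/2)\sqrt{N/n}$. Since $W_\zeta$ is even,
$$\Delta(0)+\frac v{c_1h}\Delta'(0)=W_0\,(v\omega_{a_i}+\epsilon_i)_{1\le i\le n}-v\omega_{a_0}.$$
By Lemma 4, the right side has modulus at least $v$ with probability at least $1/4$. Thus $v\le C\eta(1+vt_1/h)$, and so
$$\eta\ge c\min(v,h/t_1).$$
The last inequality also holds if $q\eta^2>1/800$. Taking $h\asymp(t_1^2/n)^{1/(2+\gamma_*)}$ makes its right side of order $(nt_1^{\gamma_*})^{-1/(2+\gamma_*)}\ge n^{-1/2}$. The added term $n^{-4}$ is therefore immaterial. ■

The second term of (2) is thus forced by a regression function that is linear on the cube.

We next allow tuning by the data. Fix $S\ge3$, and call a scheme *stable* if it meets two conditions. Each set $Z$ that it uses contains all or none of the labelled indices, and $\|\hat m\|\le S\|y\|$ for all covariates and labels.

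**Theorem 6** Assume (A1)–(A3), $d\ge2$ and $0<\kappa<\gamma/(2\beta+\gamma)$. Consider a fixed list of at most $\exp(n^\kappa)$ stable schemes of depth at most $t$. Any estimator that uses the data to select one of them has worst-case risk at least the right side of (2), with $c$ now depending also on $S$.

**Proof** The first term holds for every estimator, so assume that $(nt_1^{\gamma_*})^{-2/(2+\gamma_*)}$ exceeds it. Use the designs of Step 2 with $\zeta=\delta_0/t_1$, where $\delta_0$ is a small constant. Choose a dyadic $h$ such that $v:=c_1\zeta h\asymp\sqrt{N/n}$, with implied constants independent of $\delta_0$. For fixed $\delta_0$,
$$v^2\asymp(nt_1^{\gamma_*})^{-2/(2+\gamma_*)},\qquad N/n^\kappa\to\infty,\qquad N=O(n^{\gamma_*/(2+\gamma_*)}).$$
The constants below do not depend on $\delta_0$.

Let $n_a$ and $\bar y_a$ be the number and the mean of the labels at atom $a$. With probability at least $1/2$, all $n_a$ lie in $[n/(2N),2n/N]$ and $N^{-1}\sum_a\bar y_a^2\le Cv^2$. Condition on indices and labels in this event. The signs are then independent, and their log-odds $2vn_a\bar y_a/\sigma^2$ are bounded by a constant for at least half of the atoms.

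The predictions $W_0y$ depend only on the indices and labels. By Hoeffding's inequality, they miss $v\omega_a$ by at least $v$ at $cN$ atoms, except with probability $e^{-cN}$. By a union bound, with conditional probability tending to one this holds for every scheme on the list.

Now regard $W_\zeta$ as the $n\times n$ matrix giving the predictions at the labelled covariates. Stability bounds its operator norm by $S$ for all real $|\zeta|\le\zeta_1$. Step 3 and Lemma 1 then give
$$\|W_\zeta-W_0\|_{\rm op}\le Cq|\zeta|/\zeta_1+n^{-1}\le C\delta_0+n^{-1}.$$
Labels at the same atom receive equal weights, so they may be replaced by their means. Hence $\|(W_\zeta-W_0)y\|\le C(\delta_0+n^{-1})v$.

The norms of $L^2(\mu)$ and $L^2(P)$ are comparable on our event. Truncation is 1-Lipschitz and preserves errors of size at least $v$. For small $\delta_0$, every scheme on the list therefore has loss at least $cv^2$ simultaneously. ■

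### 2.3 Multiscale hybrid estimator

Our estimator places its pseudo-labels at the labelled covariates. Write $D_g(x)=\int K((x-z)/g)\,\mu(dz)$. Fix a small $\varepsilon\in(0,1/10)$ and put
$$\rho=1/\lceil n^{\varepsilon^2}\rceil,\qquad R=n^{\varepsilon^3},\qquad g_j=\rho^j,\qquad b_j=g_j/R,\qquad L_*=\lceil\rho^{-(d+6)/\varepsilon}\rceil.$$
Let $J$ be the least integer with $g_J\le1/n$, so that $J\le\varepsilon^{-2}+1$. Choose fixed integers $s_0$ and $s>\beta$ with $R^{s_0}\ge n^{10}$ and $R^s\ge n^{s_0+20}$.

There are two tuning parameters. The first is a level $j_0\le J$, for which we write $h=g_{j_0}$ and $N=h^{-\gamma}$, and require $N\le n^{1-\varepsilon}$. The second is an integer $L\in[L_*,n^2]$. Define
$$M_j=D_{Rg_j}+\frac1n,\qquad
\chi_j=\begin{cases}1,&j\le j_0,\\ \Big(\dfrac{M_{j-1}}{M_{j-1}+1/N}\Big)^{s_0},&j>j_0,\end{cases}\qquad
\phi_j=\frac{\chi_j}{\sqrt{2M_j}},$$
and the smoother
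$$T_jv(x)=\phi_j(x)\,\frac1n\sum_{i=1}^nK\Big(\frac{x-x_i}{b_j}\Big)\phi_j(x_i)v_i.$$
It acts on a function through its values at $x_1,\dots,x_n$. The factor $\chi_j$ switches off the fine scales where there is little mass.

Start from $\hat m=0$. At stages $j=0,\dots,J$, repeat the update
$$\hat m\leftarrow\hat m+T_jy-T_j\hat m\tag{4}$$
$L_j$ times, where $L_j=L_*$ for $j<j_0$ and $L_j=L$ otherwise. Each update adds a supervised fit and subtracts a self-supervised one. We shall later compress these repetitions into about $\sqrt{L_j}$ steps.

The matrix of $T_j$ on the labelled covariates is symmetric and nonnegative definite. Since $D_{b_j}\le M_j$,
$$\langle v,T_jv\rangle\le n^{-1}\sum_iv_i^2\,\phi_j(x_i)^2D_{b_j}(x_i)\le\|v\|^2/2.\tag{5}$$
Thus $B_j=(I-T_j)^{L_j}$ is a contraction for $\|\cdot\|$. The fitted values are $Wy$, where $W=I-B_J\cdots B_0$.

From now on $C$ may depend on $\varepsilon$, whereas exponents $c$ depend only on $d,\beta,\gamma$. We write $a\lesssim b$ for $a\le Cn^{c\varepsilon}b$. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$, uniformly in the covariates.

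Let $\mathcal Q_j$ be the partition of $[0,1)^d$ into cubes of side $g_j$. For $Q\in\mathcal Q_j$ with centre $x_Q$, put
$$M_Q=M_j(x_Q),\qquad |f|_Q=\max_{|\alpha|\le s}g_j^{|\alpha|}\sup_{7Q}|\partial^\alpha f|.$$
The definition of $M_j$ gives
$$\mu(7Q)\le2M_Q,\qquad\text{and}\qquad M_Q\le3\mu(R^2Q)\ \text{ if }\mu(Q)>0.\tag{6}$$

Declare the unit cube *live*. A live cube $Q\in\mathcal Q_j$ is *terminal* if $j=J$, or if $j\ge j_0$ and $M_Q<1/N$. If it is not terminal, its children in $\mathcal Q_{j+1}$ of positive $\mu$-mass are live. The terminal cubes partition the labelled sample.

The next two lemmas are proved in the Appendix.

**Lemma 7** For $0\le i\le n^2$, the $(l,l')$ entry of $(I-T_j)^i$ is negligible whenever $|x_l-x_{l'}|\ge g_j/2$.

**Lemma 8** Let $Q\in\mathcal Q_j$ be live, $f\in C^s(\mathbb R^d)$ and $a=|f|_Q+n^{-5}\|f\|$. For $|\alpha|\le s$ and $v\in\mathbb R^n$:

1. $\sup_{3Q}|\partial^\alpha B_jf|\le CR^{d/2}b_j^{-|\alpha|}a$;
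2. $\int_{3Q}(B_jf)^2\,d\mu\le CR^dM_Qa^2/L_j$;
3. $\sup_{3Q}|\partial^\alpha(I-B_j)v|\le CL_jb_j^{-|\alpha|}\max_i|v_i|$.

A stage therefore leaves an error that is smooth everywhere and small on the data. The following lemma converts these two properties into the exponent $d-1$.

**Lemma 9** In the setting of Lemma 8, for $\varepsilon\le p\le1$,
$$\sum_{Q'}M_{Q'}^p\,|B_jf|_{Q'}^2\le CR^c\rho^{\,2-(d-1)(1-p)}M_Q^p\,a^2,$$
where the sum is over the children of $Q$ with positive $\mu$-mass.

**Proof** We may assume $a>0$. Rescale so that $Q$ has side 1, and let $F=B_jf/(CR^{d/2+2}a)$ with $C$ large. Lemma 8 gives
$$\sup_{3Q}|\partial^\alpha F|\le R^{|\alpha|-2}\quad(|\alpha|\le s),\qquad\int_{3Q}F^2\,d\mu\le M_Q/L_*.$$
Put $r=R^2\rho$. The cubes $R^2Q'$ have side $r$, lie in $3Q$, and overlap at most $CR^{2d}$ times. Hence (6) gives $\sum_{Q'}M_{Q'}\le CR^{2d}M_Q$.

Consider first the children for which $|F|>r^2$ throughout $R^2Q'$. By (6) and Markov's inequality, their values $M_{Q'}$ sum to at most $CR^{2d}\rho^{-4}M_Q/L_*$. There are at most $\rho^{-d}$ children, and each has $|F|_{Q'}\le1$. Their contribution to $\sum M_{Q'}^p|F|_{Q'}^2$ is thus at most
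$$CR^{2d}\rho^{-d-4}L_*^{-p}M_Q^p\le CR^{2d}\rho^2M_Q^p.$$

For each remaining child put $\nu_{Q'}=r+\sup_{R^2Q'}|\nabla F|$. Then $|F|\le Cr\nu_{Q'}$ on $R^2Q'$. Derivatives of order at least two contribute at most $(R\rho)^2\le r^2$ to $|F|_{Q'}$. Therefore $|F|_{Q'}\le Cr\nu_{Q'}$.

We claim that the remaining children with $\nu\le\nu_{Q'}<2\nu$ have total volume at most $Cr/\nu$. This is trivial if $\nu\le C_1r$, where $C_1$ is a large constant. Otherwise tile $Q$ by $O(\nu^{-d})$ cubes whose side is a small multiple of $\nu$.

Suppose that a tile meets one of these children. The second derivatives of $F$ are bounded by 1, so some partial derivative has constant sign and modulus at least $\nu/C$ throughout the tile. Each line in that coordinate direction meets $\{|F|\le Cr\nu\}$, within the tile, in length at most $Cr$. The children in question lie in this set, so they occupy volume at most $Cr\nu^{d-1}$ in the tile. Summing over the tiles proves the claim.

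There are consequently at most $CR^2\rho^{1-d}/\nu$ such children. By Hölder's inequality their contribution is at most
$$C(R^{2d}M_Q)^p(R^2\rho^{1-d}/\nu)^{1-p}r^2\nu^2\le CR^{2d+6}M_Q^p\,\rho^{\,2-(d-1)(1-p)}\nu^{1+p}.$$
Sum over dyadic $\nu\le C$ and undo the normalisation of $F$. ■

**Lemma 10** Assume (A2), (A3) and $d\ge3$. For all labelled covariates in $\Omega$,
$$\|m-Wm\|^2\lesssim h^{2\beta}+L^{-1}N^{-2/\gamma_*}+n^{-2}.$$

**Proof** Let $\psi$ be a real Schwartz function whose Fourier transform is supported in the unit ball and equals 1 near the origin. Write $\psi_g=g^{-d}\psi(\cdot/g)$. Put $m_j=m*\psi_{g_j}$ for $j\le j_0$, and $m_j=\bar m:=m_{j_0}$ for $j>j_0$. Taylor's theorem and Bernstein's inequality for band-limited functions give
$$\sup|m-m_j|\le Cg_j^\beta\quad(j\le j_0),\qquad\sup|\partial^\alpha(m_{j+1}-m_j)|\le Cg_j^\beta g_{j+1}^{-|\alpha|}.$$

Run (4) with the noiseless labels $\bar m(x_i)$. Let $f_j$ be the fit before stage $j$, and put $e_j=m_j-f_j$. Then $\|e_j\|\le C$ and
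$$e_{j+1}=B_je_j+w_j,\qquad w_j=m_{j+1}-m_j-(I-B_j)(\bar m-m_j).$$
For $j\ge j_0$ we have $w_j=0$. For $j<j_0$, part 3 of Lemma 8 gives $|w_j|_{Q'}\le CL_*g_j^\beta\lesssim g_{j+1}^\beta$ on every live $Q'\in\mathcal Q_{j+1}$.

Define
$$\Phi_j(p)=\sum_{Q\in\mathcal Q_j\ {\rm live}}M_Q^p\,|e_j|_Q^2,$$
so that $\Phi_0(p)\le C$. There are at most $\min(n,Cg_j^{-\gamma})$ live cubes at level $j$. By (6) and Hölder's inequality, their values $M_Q^p$ sum to at most $CR^{2d}g_j^{-\gamma(1-p)}$. Lemma 9 now yields
$$\Phi_{j+1}(p)\le CR^c\rho^{\,2-(d-1)(1-p)}\{\Phi_j(p)+n^{-9}\}+\mathbf 1_{\{j<j_0\}}\,Cn^{c\varepsilon}g_{j+1}^{\,2\beta-\gamma(1-p)}.\tag{7}$$
Note that $(CR^c)^J\lesssim1$. Apply (7) with $p=1$, and also with $p_0=\max\{\varepsilon,1-2/(d-1)\}$, for which the exponent of $\rho$ is nonnegative. For $j\le J$ we obtain
$$\Phi_j(1)\lesssim g_j^2,\qquad\Phi_j(p_0)\lesssim1+h^{2\beta}N^{1-p_0}.\tag{8}$$

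Let $Q\in\mathcal Q_j$ be terminal, so that $j\ge j_0$. The matrix $B_J\cdots B_{j+1}$ is a contraction. By Lemma 7, its entries between points at distance at least $g_j$ are negligible. Part 2 of Lemma 8 therefore gives
$$\int_Qe_{J+1}^2\,d\mu\le2\int_{3Q}(B_je_j)^2\,d\mu+n^{-10}\lesssim L^{-1}M_Q|e_j|_Q^2+n^{-10}.$$
At level $J$, the sum of $M_Q|e_j|_Q^2$ is $\lesssim n^{-2}$ by (8). At any other level, terminal cubes have $M_Q<1/N$, so their sum is at most
$$\min\{\Phi_j(1),\,N^{p_0-1}\Phi_j(p_0)\}\lesssim\min\{N^{-2/\gamma},\,N^{-2/(d-1)}\}+h^{2\beta}.$$
Here we used $1-p_0\ge2/(d-1)-\varepsilon$, which holds because $d\ge3$. Finally, $\|m-Wm\|\le\|e_{J+1}\|+\|m-\bar m\|$, since $I-W$ is a contraction. ■

The variance and the passage from $\mu$ to $P$ are both handled by the next lemma, which is also proved in the Appendix.

**Lemma 11** There is a family $\Pi$ of $\lesssim N$ disjoint cubes of side at most $h$, covering $\Omega$ and not depending on the labels, with the following property. Let $V$ consist of the functions that are polynomials of degree less than $s$ on each cube of $\Pi$. Then $\hat m$ is within $n^{-6}\|y\|$, uniformly on $\Omega$, of an element of $V$ depending linearly on $y$.

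**Theorem 12** Assume (A1)–(A3) and $d\ge3$, and fix $\tau,\delta>0$. For all sufficiently large $n$ and all $t\ge n^\tau$, there is a stable scheme of depth at most $t$, using no unlabelled data, whose worst-case risk is at most $n^\delta\mathcal E(n,t)$.

**Proof** We first bound the risk of (4). The singular values of $W$ are at most 2, and by Lemma 11 at most $\dim V$ of them exceed $n^{-6}$. Given the covariates, $\mathbf E\|W\epsilon\|^2\lesssim N/n$. Together with Lemma 10, this gives
$$\mathbf E\|\hat m-m\|^2\lesssim N/n+N^{-2\beta/\gamma}+L^{-1}N^{-2/\gamma_*}.\tag{9}$$

By Lemma 11 and (A2), $\hat m-m$ is within $Ch^\beta+n^{-6}\|y\|$ of some $v\in V$, uniformly on $\Omega$. Consider the sets $\{x\in Q:f(x)^2>u\}$, where $Q$ is a cube, $f$ is a polynomial of degree less than $s$, and $u>0$. They form a class of finite VC dimension. Apply Lemma 3, integrate over $0<u<4$, and sum over $\Pi$. With probability at least $1-1/n$,
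$$\int\min(v^2,4)\,dP\le2\|v\|^2+C|\Pi|\ell/n.$$
Since $([\hat m]-m)^2\le\min\{(\hat m-m)^2,4\}$, the bound (9) also holds for the risk of $[\hat m]$.

We next compress the repetitions. Stage $j$ adds $T_ju_j(T_j)(y-\hat m)$ to the fit, where $u_j(x)=\sum_{i<L_j}(1-x)^i$. Take $q=\lceil\ell\sqrt L\rceil$. By Lemma 2, $u_j$ is within $2Le^{-\ell^2/2}$, on $[0,1]$, of a combination of Chebyshev polynomials in $1-x$ with degree at most $q$ and total weight at most $L$.

Replace $u_j$ by this combination. The approximation error is negligible, and $\sup|T_jv|\le n\|v\|$. The output therefore changes, uniformly in $x_0$, by a negligible multiple of $\|y\|$. The risk bound is preserved, and $\|\hat m\|\le3\|y\|$.

Each application of $T_j$ takes a bounded number of allowed steps. The three-term recurrence for Chebyshev polynomials thus gives a stable scheme of depth at most $C\ell\sqrt L$.

We may assume $t\le n$, because the second term of (1) is below $1/n$ for $t\ge n$. Choose $L=\lfloor t^2/\ell^4\rfloor$, and let $j_0$ be the least level with $N\ge n\mathcal E(n,t)$. Since $n\mathcal E(n,t)\le2n^{\gamma/(2+\gamma)}$, the conditions $j_0\le J$, $N\le n^{1-\varepsilon}$ and $L\ge L_*$ hold when $\varepsilon$ is small. The depth is at most $t$, and each term in (9) is $\lesssim\mathcal E(n,t)$. Taking $\varepsilon$ small enough completes the proof. ■

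### 2.4 Optimal depth

Theorems 5 and 12 combine as follows.

**Corollary 13** Assume (A1)–(A3) and $d\ge3$. For every $\tau>0$ and every sequence $k_n\ge0$,
$$\lim_{n\to\infty}\frac{-\log\mathcal R(n,k_n,\lceil n^\tau\rceil)}{\log n}=\min\Big\{\frac{2\beta}{2\beta+\gamma},\ \frac{2(1+\tau\gamma_*)}{2+\gamma_*}\Big\}.$$
The limit equals the minimax exponent $2\beta/(2\beta+\gamma)$ if and only if
$$\tau\ge\frac{\beta-\gamma/\gamma_*}{2\beta+\gamma}.$$

By Theorem 6, the same limit holds when the data select among at most $\exp(n^\kappa)$ stable schemes, for $\kappa<\gamma/(2\beta+\gamma)$.

For example, take $d=\gamma=3$. When $\beta=2$, the critical depth is $n^{1/14}$, compared with the count $n^{2/7}$ for accelerated gradient descent. When $\beta=4$, the minimax rate is $n^{-8/11}$, which is the rate obtained by Wang and Lee for a smooth density. Achieving that exponent for all covariate distributions takes depth $n^{5/22+o(1)}$. By Theorem 5, no scheme of polylogarithmic depth has a worst-case exponent better than $1/2$.

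## 3 Conclusion

For the linear schemes of Section 2.1, with $d\ge3$ and polynomial depth, we have determined the best convergence exponent that pseudo-labelling can guarantee. Depth is the resource that improves it, and unlabelled data do not. The limiting configurations are covariates lying close to a hypersurface. These designs change with $n$ and $t$, so our lower bounds are consistent with the faster rates available for a fixed smooth density.

Our bounds differ by a factor $n^{o(1)}$, and we have not determined the rate at bounded depth or for $d\le2$. The lower bounds use analyticity and do not cover the compactly supported kernels of Wang and Lee. Nor do they cover unrestricted data-dependent weights, or methods that use the coordinates directly, such as local polynomial regression and the transformers of Ching et al. (2026).

## Appendix A. Proofs of the technical lemmas

### A.1 The weights

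For $|\alpha|\le s$ we have $|\partial^\alpha K(u)|\le C(1+|u|)^{|\alpha|}K(u)\le C\ell^{|\alpha|}\{K(u)+1/n\}$. Hence
$$|\partial^\alpha D_g|\le C(\ell/g)^{|\alpha|}(D_g+1/n).$$
Since $\ell/R\to0$, both $M_j$ and $\phi_j$ vary by a factor at most 2 on $7Q$, for $Q\in\mathcal Q_j$. The chain rule and the definitions give
$$g_j^{|\alpha|}|\partial^\alpha\phi_j^{\pm1}|\le C\phi_j^{\pm1},\qquad n^{-s_0-1}\le\phi_j\le n^{1/2}.\tag{10}$$
If $Q$ is live and $j>j_0$, its parent is not terminal, so $\chi_j(x_Q)\ge3^{-s_0}$. Thus $\phi_j(x_Q)^{-2}\asymp M_Q$ for every live cube.

Fix $j$ and drop it from the notation. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K((x-z)/b)$, and define $\Gamma:\mathcal H\to\mathbb R^n$ by $\Gamma G=(\phi(x_i)G(x_i))_i$. Then $Tv=\phi\,\Gamma^*v$, the matrix of $T$ is $\Gamma\Gamma^*$, and $\|\Gamma\|_{\rm op}^2\le1/2$ by (5). The reproducing property and (10) give
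$$b^{|\alpha|}|\partial^\alpha(\phi G)|\le C\phi\|G\|_{\mathcal H},\qquad b^{|\alpha|}|\partial^\alpha Tv|\le C\phi\|v\|.\tag{11}$$

### A.2 Proof of Lemma 7

Let $u$ be a unit vector, $\theta=R^{-1/2}$, and $E=\operatorname{diag}(e^{\theta u\cdot x_l/b})$. Completing the square in the Gaussian kernel shows that
$$ETE^{-1}=a_0\Gamma U\Gamma^*,$$
where $a_0=e^{\theta^2/4}\le2$ and $U$ is translation by $\theta bu/2$, an isometry of $\mathcal H$. With $F=\Gamma^*v$,
$$\|(I-ETE^{-1})v\|^2\le\|v\|^2-a_0\{2\langle F,UF\rangle_{\mathcal H}-\|F\|_{\mathcal H}^2\}.$$
The kernel $K$ is the characteristic function of $\xi\sim N(0,2I)$. The expression in braces therefore equals
$$\mathbf E\Big[\{2\cos(\theta u\cdot\xi/2)-1\}\,\Big|\frac1n\sum_l\phi(x_l)v_le^{\mathrm i\xi\cdot x_l/b}\Big|^2\Big].$$
The integrand is nonnegative unless $|u\cdot\xi|>2/\theta$, an event of probability at most $2e^{-R}$. It is always at least $-3n\|v\|^2$. Hence
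$$\|I-ETE^{-1}\|_{\rm op}^2\le1+12ne^{-R}.$$
The first $n^2$ powers of this matrix have norm at most 2. Taking $u$ in the direction of $x_l-x_{l'}$ bounds the required entry by $2e^{-\theta|x_l-x_{l'}|/b}\le2e^{-\sqrt R/2}$. ■

### A.3 Proof of Lemma 8

We use the identity $I-B=T\sum_{i<L_j}(I-T)^i$.

*Distant data.* Suppose that $v$ vanishes at the sample points in $5Q$. By Lemma 7, each $(I-T)^iv$ is a negligible multiple of $\|v\|$ at the sample points in $4Q$. Kernels centred outside $4Q$ are negligible on $3Q$, together with their derivatives. Thus $(I-B)v$ and its derivatives of order at most $s$ are negligible multiples of $\|v\|$ on $3Q$.

*Part 3.* By the preceding paragraph we may replace $v$ by its restriction to $5Q$. This has norm at most $(2M_Q)^{1/2}\max_i|v_i|$. Now apply (11) and $\phi\le CM_Q^{-1/2}$ on $3Q$.

*Parts 1 and 2.* Take a smooth cutoff $0\le\vartheta\le1$, equal to 1 on $5Q$ and supported in $7Q$, with $|\partial^\alpha\vartheta|\le Cg^{-|\alpha|}$. The contribution of $(1-\vartheta)f$ on $3Q$ is a negligible multiple of $\|f\|$.

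Put $u=\vartheta f/\phi$ and $G=u*\psi_b$, with $\psi$ as in Lemma 10. The Fourier transform of $G$ is supported in the ball of radius $1/b$, on which the transform of $K(\cdot/b)$ is at least $b^d/C$. Therefore
$$\|G\|_{\mathcal H}^2\le Cb^{-d}\int u^2\,dx\le CR^dM_Q|f|_Q^2.\tag{12}$$
All moments of $\psi$ of positive order vanish. Taylor's theorem and (10) give, on all of $\mathbb R^d$,
$$b^{|\alpha|}|\partial^\alpha\{\phi(u-G)\}|\le CR^{-s}n^{s_0+2}|f|_Q\le Cn^{-18}|f|_Q.$$
By (11) and $L_j\le n^2$, the same bound with $n^{-15}$ in place of $n^{-18}$ holds after applying $B$. This remainder and the distant contribution are absorbed in both claimed bounds, because $M_Q/L_j\ge n^{-3}$.

For the main term, $B(\phi G)=\phi G'$, where $G'=(I-\Gamma^*\Gamma)^{L_j}G$. The spectral theorem gives
$$\|G'\|_{\mathcal H}\le\|G\|_{\mathcal H},\qquad\|\phi G'\|^2\le\|G\|_{\mathcal H}^2\max_{0\le x\le1}x(1-x)^{2L_j}\le\frac{\|G\|_{\mathcal H}^2}{2L_j}.$$
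Parts 1 and 2 follow from (11) and (12). ■

### A.4 Proof of Lemma 11

Start from the unit cube and discard cubes that miss $\Omega$. Subdivide a cube $Q\in\mathcal Q_i$ if $i\le j_0$, or if $j_0<i\le J$ and $\sup_QM_{i-1}\ge1/(NR)$. Let $\Pi$ consist of the cubes left undivided. They cover $\Omega$ and have side at most $h$.

By (A3), at most $CN$ cubes are subdivided at each level $i\le j_0$. At a later level, a subdivided cube satisfies $D_{Rg_{i-1}}\ge1/(4NR)$ throughout, by Section A.1 and $N\le n^{1-\varepsilon}$. Since $\int D_g\,dx=\pi^{d/2}g^d$, there are at most $CNR^{d+1}\rho^{-d}$ such cubes. Hence $|\Pi|\lesssim N$.

Let $Q\in\Pi\cap\mathcal Q_i$, and consider the functions $k_{jl}(x)=\phi_j(x)K((x-x_l)/b_j)$ for $j\le J$.

- If $j<i$, Taylor's theorem approximates $k_{jl}$ on $Q$ by a polynomial of degree less than $s$, with error at most $Cn^{1/2}(R\rho)^s\le n^{-9}$.
- If $j\ge i$, then $M_{j-1}\le M_{i-1}<1/(NR)$ on $Q$. Hence $|k_{jl}|\le n^{1/2}R^{-s_0}\le n^{-9}$ there.

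Each $k_{jl}$ is therefore within $n^{-9}$ of an element of $V$ on $\Omega$. Every residual vector in (4) has norm at most $\|y\|$. It follows that $\hat m=\sum_{j,l}c_{jl}k_{jl}$, with coefficients linear in $y$ and
$$\sum_{j,l}|c_{jl}|\le(J+1)n^{5/2}\|y\|\le n^3\|y\|.$$
Replacing each $k_{jl}$ by its approximation proves the lemma. ■

## References

Y. Arjevani and O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. In *International Conference on Machine Learning*, 2016.

M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, 73, 1967.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

P. Bühlmann and B. Yu. Boosting with the $L_2$ loss: regression and classification. *Journal of the American Statistical Association*, 98, 2003.

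M. Ching, I. Popescu, N. Smith, T. Ma, W. G. Underwood, and R. J. Samworth. Efficient and minimax optimal in-context nonparametric regression with transformers. arXiv:2601.15014, 2026.

J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34, 1973.

A. Green, S. Balakrishnan, and R. J. Tibshirani. Minimax optimal regression over Sobolev spaces via Laplacian eigenmaps on neighborhood graphs. arXiv:2111.07394, 2021.

T. Hamm and I. Steinwart. Adaptive learning rates for support vector machines working on data with low intrinsic dimension. *Annals of Statistics*, 49, 2021.

D.-H. Lee. Pseudo-label: the simple and efficient semi-supervised learning method for deep neural networks. In *ICML Workshop on Challenges in Representation Learning*, 2013.

W. Leeb. Properties of Laplacian pyramids for extension and denoising. arXiv:1909.07974, 2019.

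A. S. Nemirovsky. Information-based complexity of linear operator equations. *Journal of Complexity*, 8, 1992.

N. Pagliana and L. Rosasco. Implicit regularization of accelerated methods in Hilbert spaces. In *Advances in Neural Information Processing Systems*, 2019.

B. U. Park, Y. K. Lee, and S. Ha. $L_2$ boosting in kernel regression. *Bernoulli*, 15:599–613, 2009.

N. Rabin and R. R. Coifman. Heterogeneous datasets representation and learning using diffusion maps and Laplacian pyramids. In *SIAM International Conference on Data Mining*, 2012.

G. Raskutti, M. J. Wainwright, and B. Yu. Early stopping and non-parametric regression: an optimal data-dependent stopping rule. *Journal of Machine Learning Research*, 15, 2014.

S. Sachdeva and N. K. Vishnoi. Faster algorithms via approximation theory. *Foundations and Trends in Theoretical Computer Science*, 9, 2014.

N. Sharon, R. Sherbu Cohen, and H. Wendland. On multiscale quasi-interpolation of scattered scalar- and manifold-valued functions. arXiv:2210.14333, 2022.

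J. W. Tukey. *Exploratory Data Analysis*. Addison-Wesley, 1977.

J. E. van Engelen and H. H. Hoos. A survey on semi-supervised learning. *Machine Learning*, 109:373–440, 2020.

J. Wang and S. Lee. Semi-supervised learning based on kernel regression. Manuscript, The University of Hong Kong, n.d.

H. Wendland. Multiscale analysis in Sobolev spaces on bounded domains. *Numerische Mathematik*, 116, 2010.

Y. Yomdin. The set of zeroes of an "almost polynomial" function. *Proceedings of the American Mathematical Society*, 90, 1984.

D. Zhou, O. Bousquet, T. N. Lal, J. Weston, and B. Schölkopf. Learning with local and global consistency. In *Advances in Neural Information Processing Systems*, 2004.

A. Zygmund. *Trigonometric Series*, volume II. Cambridge University Press, second edition, 1959.
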